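\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\panel}{\mathrm{panel}}
\newcommand{\trust}{\mathrm{trust}}
\newcommand{\BR}{\mathrm{BR}}

\title{Choosing among Many AI Assistants under Correlation Neglect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
If a worker double-counts the evidence that her AI assistants share, is it enough to choose which assistants she hears, or must she learn how far to trust each one? We answer this question in the cue-pool model of Kong et al., extended to any number of assistants with any pattern of overlap. A well-chosen panel, whose reports the worker simply adds, always achieves $4/5$ of the signal-to-noise ratio of ideal assistant-specific trust, and such a panel can be found in polynomial time. The constant is exact in two senses: no larger fraction is always available, and approximating the best panel to any larger fraction is NP-hard. We then evaluate two other remedies against the same benchmark. A worker who hears everyone and perceives a share $\hat\alpha$ of each overlap is guaranteed exactly the fraction $2\sqrt{\hat\alpha}/(1+\sqrt{\hat\alpha})$, so withholding reports gives the same protection as awareness $4/9$. A worker with $K$ levels of trust loses, in the worst case, a share of the squared ratio asymptotic to $(\pi+2)^2/(48K^2)$. The accuracy cost of correlation neglect thus has three parts, recovered by withholding, reweighting, and subtracting reports. The first and third can each approach 50 percentage points. The second is always below 5.4.
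\end{abstract}

\section{Introduction}

Studies of advice from several AI systems suggest that additional advisers are a mixed blessing. Language models make strongly correlated errors~\citep{turkmen2026}, larger AI panels do not always lead to better human decisions~\citep{tsuchiya2026}, and people tend to treat reports with a common origin as separate confirmations~\citep{enke2019}. \citet{kong2026} model this last tendency for a worker with one assistant. Their analysis yields two remedies that require no change to the AI. A designer can adjust the worker's \emph{trust}, because discounting the AI offsets some of her double-counting. The designer can also \emph{withhold} a report, using the worker alone, the team, or the AI alone as their phase diagram directs. This paper asks how much of the first remedy the second can replace.

The comparison matters most when there are many assistants. Adjusting trust then means getting a person to apply a separate numerical weight to every report, whereas withholding only changes what appears on her screen. Withholding also looks far weaker. The ideal weights can span many orders of magnitude, and a panel offers only the weights zero and one. One might expect the gap to grow with the number of assistants.

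Our first results show that it stays bounded, and determine the bound. In every deployment, some panel gives a correlation-neglecting worker at least $4/5$ of the signal-to-noise ratio (SNR) of the best trust profile (Theorem~\ref{thm:panel}). The panel can be computed from capabilities and pairwise overlaps, and it retains the worker's own evidence whenever the best trust profile does. The constant cannot be raised. It is also the exact threshold for efficient approximation of the best panel: doing better is NP-hard, even when some panel covers every piece of evidence exactly once (Theorem~\ref{thm:hard}).

Our second set of results concerns partial remedies on the human side. Under complete neglect, hearing every assistant can reduce an almost infallible worker to near guessing. Any positive awareness $\hat\alpha$ of the overlaps prevents this, and we find the exact guarantee it provides (Theorem~\ref{thm:aware}). We also find the asymptotic worst-case cost of restricting trust to $K$ levels, including its leading constant (Theorem~\ref{thm:levels}). Finally, we split the cost of correlation neglect into three parts and bound each sharply (Proposition~\ref{prop:welfare}). The part that requires assistant-specific trust is the only one that stays small as assistants are added.

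Our work draws on several literatures. The model and its behavioral parameters are due to \citet{kong2026}, following \citet{amin2026}. Forecasters with overlapping Gaussian information appear earlier in \citet{satopaa2016}. Discarding redundant sources before naive aggregation is an established practice~\citep{langley1994, mannes2014}. For the related problem of choosing a fixed-size team with the best plain average, \citet{fazli2014} prove that exact optimization is NP-hard. Recent work selects correlated language models greedily by mutual information~\citep{turkmen2026}. The guarantee of \citet{su2026} for this approach carries an additive penalty for dependence, and they show that the greedy ratio can be arbitrarily small. Their objective presumes optimal aggregation, whereas our aggregator is naive and our guarantee is uniform over overlap patterns. \citet{bickel2004} bound the loss of the naive Bayes rule through a condition number, and \citet{neyman2022} obtain guarantees of order $1/m$ against full information for an aggregator who does not know how $m$ experts are related. \citet{gradwohl2026} shows that extra advisers can hurt through a different channel, collusion. We know of no earlier sharp comparison, free of dimension and conditioning, between selecting calibrated sources and weighting them. Our proofs use randomized rounding~\citep{raghavan1987}, the partition systems of \citet{feige1998}, which \citet{barman2021} adapted to monotone concave coverage, and companding from quantization theory~\citep{gray1998}. The result on awareness is related to the observation that sign constraints act as covariance shrinkage~\citep{jagannathan2003}. Section~\ref{sec:model} sets up the model, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:numbers} converts them into accuracies. Proofs are in the appendices.

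\section{Model}
\label{sec:model}

We use the observation model of \citet{kong2026} with heterogeneous cues. The state $Y\in\{0,1\}$ has a symmetric prior. There are finitely many \emph{cues}, independent given $Y$. Cue $k$ has \emph{capability} $\theta_k>0$, meaning that its log-likelihood ratio has conditional law $\mathcal N((2Y-1)\theta_k,\,2\theta_k)$.

There are $m+1$ \emph{sources}, with $m\ge1$. Source $0$ is the worker and sources $1,\dots,m$ are AI assistants. Source $i$ holds a nonempty set $\mathcal X_i$ of cues and reports the sum $\ell_i$ of their log-likelihood ratios. A \emph{deployment} is a choice of $m$, the cues, and the sets $\mathcal X_i$. Define
\[
\tau_i:=\sum_{k\in\mathcal X_i}\theta_k,\qquad
G_{ij}:=\sum_{k\in\mathcal X_i\cap\mathcal X_j}\theta_k,\qquad
D:=\diag(\tau_0,\dots,\tau_m).
\]
With one assistant, the parameters of \citet{kong2026} are $\tau_H=\tau_0$, $\tau_A=\tau_1$, and the overlap coefficient $\lambda=G_{01}/\tau_1$.

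\begin{lemma}[Joint law of the reports]
\label{lem:joint}
Given $Y$, the vector $\ell$ has law $\mathcal N((2Y-1)\tau,\,2G)$. The matrix $G$ is positive semidefinite, its entries are nonnegative, and its diagonal is $\tau$.
\end{lemma}

\subsection{The Worker's Decision Rule}

A designer who knows $G$ chooses a nonempty \emph{panel} $S\subseteq\{0,\dots,m\}$ before any report is realized. Reports outside $S$ are withheld. A panel that omits source $0$ represents automation: its reports are combined without the worker's own evidence. For $m=1$, the three panels are the three modes of the phase diagram in \citet{kong2026}. We carry their behavioral assumption over to every pair of sources.

\begin{assumption}[Behavior with many assistants]
\label{ass:worker}
A worker with awareness $\hat\alpha\in[0,1]$ knows the capabilities $\tau_i$ and perceives each overlap $G_{ij}$, $i\ne j$, as $\hat\alpha G_{ij}$. She computes posterior log-odds from the panel's reports under this belief, multiplies the term of assistant $i$ by her trust $\hat\beta_i$, and answers $1$ if the result is positive.
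\end{assumption}

Her decision therefore has the form $\one\{w^\top\ell>0\}$. Under correlation neglect ($\hat\alpha=0$), the weights are $w_i=\hat\beta_i$ on the panel, with $\hat\beta_0=1$, and zero elsewhere. With awareness $\hat\alpha<1$, unit trust, and all sources shown, the Gaussian likelihood-ratio formula gives
\[
w^{\hat\alpha}:=\bigl(\hat\alpha G+(1-\hat\alpha)D\bigr)^{-1}\tau .
\]
By Lemma~\ref{lem:joint}, weights $w$ yield accuracy $\Phi(r(w))$, where $\Phi$ is the standard normal distribution function and
\[
r(w):=\frac{\tau^\top w}{\sqrt{2\,w^\top Gw}}
\]
is the SNR. If $w^\top Gw=0$, the decision statistic vanishes identically and we set $r(w)=0$. The unaided worker has SNR $r_H:=\sqrt{\tau_0/2}$.

\subsection{Four Benchmarks}

\textbf{Full disclosure.} A correlation-neglecting worker with unit trust hears everyone: $r_\all:=r(\one)$.

\textbf{Best panel.} The behavior is the same, but the designer may withhold reports: $r_\panel:=\max_S r(\one_S)$.

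\textbf{Best trust.} The designer may also set every trust parameter: $r_\trust:=\max_{w\ge0}r(w)$.

\textbf{Bayes-rational.} The worker combines the reports optimally. The Bayes rule is linear, so $r_\BR:=\max_{w\in\mathbb R^{m+1}}r(w)$.

These satisfy $r_\all\le r_\panel\le r_\trust\le r_\BR$. For each benchmark we write $\mathcal A_\bullet:=\Phi(r_\bullet)$ for its accuracy and $T_\bullet:=2r_\bullet^2$ for its \emph{effective capability}, the capability of a single source with that accuracy.

\section{Analysis}
\label{sec:analysis}

We first express effective capability as the maximum of a quadratic function. We then compare withholding, partial awareness, and coarse trust with the best-trust benchmark, and finish with the welfare decomposition.

\subsection{Performance Objective}

Weights $w$ on the sources place total weight $f_k(w):=\sum_{i:\,k\in\mathcal X_i}w_i$ on cue $k$. An observer of all the cues would give each one weight $1$. With $\varphi(x):=2x-x^2=1-(1-x)^2$, define
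\begin{equation}
\label{eq:F}
F(w):=2\tau^\top w-w^\top Gw=\sum_k\theta_k\,\varphi(f_k(w))
=\sum_i\tau_i\,\varphi(w_i)-\sum_{i\ne j}G_{ij}w_iw_j .
\end{equation}
Sums over $i\ne j$ run over ordered pairs.

\begin{lemma}[Effective capability]
\label{lem:F}
If $\tau^\top w\ge0$, then $2r(w)^2=\max_{c\ge0}F(cw)$. Consequently
\[
T_\panel=\max_{S,\;c\ge0}F(c\one_S),\qquad T_\trust=\max_{w\ge0}F(w),\qquad T_\BR=\max_wF(w).
\]
Every maximizer $w^*$ of $F$ over $w\ge0$ lies in $[0,1]^{m+1}$, satisfies $(Gw^*)_i=\tau_i$ whenever $w^*_i>0$, and has $T_\trust=\sum_i\tau_iw^*_i$.
\end{lemma}

The scale $c$ is a device of the analysis and does not affect the worker's decision.

\subsection{Withholding versus Trust}

\begin{theorem}[The value of withholding]
\label{thm:panel}
In every deployment,
\[
r_\panel\ \ge\ \tfrac45\,r_\trust ,
\]
and $4/5$ is the largest constant for which this holds. For rational $G$, a panel $S$ with $r(\one_S)\ge\frac45r_\trust$ can be computed in deterministic polynomial time. The panel lies within the support of an optimal trust profile $w^*$, and it contains the worker if $w_0^*>0$.
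\end{theorem}

The theorem leaves open whether another algorithm could come closer to the best \emph{panel}. The next result rules this out unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}[The same constant limits computation]
\label{thm:hard}
Fix $\varepsilon>0$. For deployments whose cues have total capability $1$, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item some panel holds every cue exactly once, so that $T_\panel=T_\BR=1$;
\item $T_\panel\le\frac{16}{25}+\varepsilon$.
\end{itemize}
Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a panel with SNR at least $(\frac45+\varepsilon)\,r_\panel$.
\end{theorem}

\textbf{Insight 1: Sampling can stand in for discounting.} A calibrated source receives a small positive ideal weight only if its evidence is also available from others. The designer can then omit the source most of the time instead of discounting it. The rule behind Theorem~\ref{thm:panel} gives source $i$ two independent chances to join the panel, each with probability $w_i^*$. In the last expression of \eqref{eq:F}, this preserves the expectation of each individual term and at most quadruples each overlap term. The scale $c=2/5$ balances the two effects, since $\varphi(c)=4c^2=16/25$.

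\textbf{Insight 2: The worst case is a specialist facing a crowd.} In the extremal deployment, the worker has private evidence that accounts for $2/5$ of the attainable capability. The remaining $3/5$ comes from many weak assistants with slight mutual overlap. A small panel of these assistants is noisy, and a large one drowns out the worker. Ideal trust escapes the dilemma by listening to every assistant faintly.

With a single assistant the gap is much smaller.

\begin{proposition}[One assistant]
\label{prop:one}
If $m=1$, then $T_\panel\ge\frac{1+2\sqrt2}{4}\,T_\BR$. Equality holds at $\tau_A=(1+\sqrt2)\tau_H$ and $\lambda=1-1/\sqrt2$, a point on the boundary between complementarity and automation.
\end{proposition}

The best-panel benchmark assumes unit trust, while \citet{kong2026} estimate $\hat\beta\approx0.285$. A constant guarantee survives at every common trust level, provided that automation is allowed.

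\begin{corollary}[Arbitrary common trust]
\label{cor:beta}
Suppose a correlation-neglecting worker applies a fixed trust $\hat\beta>0$ to every assistant. Then some panel has SNR at least $\frac{4}{\sqrt{41}}\,r_\trust$. No larger constant holds for all $\hat\beta$ and all deployments.
\end{corollary}

\subsection{Partial Awareness}

Suppose now that nothing is withheld, but the worker perceives part of each overlap.

\begin{theorem}[The value of awareness]
\label{thm:aware}
For every $\hat\alpha\in(0,1)$ and every deployment,
\[
r(w^{\hat\alpha})\ \ge\ \frac{2\sqrt{\hat\alpha}}{1+\sqrt{\hat\alpha}}\;r_\trust .
\]
For each $\hat\alpha$ the constant is the largest possible, and it remains so if $r_\trust$ is replaced by $r_H$. If $r_\trust$ is replaced by $r_\BR$, no positive constant holds.
\end{theorem}

\textbf{Insight 3: Any awareness limits the depth of impairment.} \citet{kong2026} call a deployment impaired when the worker does best alone. Under complete neglect, her assisted SNR can be a vanishing fraction of $r_H$ as $m$ grows (see the proof of Proposition~\ref{prop:welfare}). Theorem~\ref{thm:aware} gives the exact floor for every positive awareness, and this floor does not depend on $m$. It rises like $2\sqrt{\hat\alpha}$ near zero and reaches $4/5$ at $\hat\alpha=4/9$. In terms of worst-case guarantees, choosing the panel is therefore worth as much as making the worker see four-ninths of every overlap.

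\subsection{Coarse Trust}

Between a panel and a full trust profile lies a short list of grades, such as ``primary'' and ``secondary.'' Let $T_K$ be the largest effective capability among nonnegative weight vectors with at most $K$ distinct positive entries, counting the worker's own weight. Let $\kappa_K$ be the infimum of $T_K/T_\trust$ over all deployments. Theorem~\ref{thm:panel} says that $\kappa_1=16/25$.

\begin{theorem}[The value of $K$ trust levels]
\label{thm:levels}
For every $K\ge1$ we have $1-\kappa_K\le(K+\frac12)^{-2}$. Moreover,
\[
\lim_{K\to\infty}K^2(1-\kappa_K)=\frac{(\pi+2)^2}{48}\approx0.551 .
\]
\end{theorem}

Two levels already secure more than $91\%$ of the best-trust SNR, however widely the ideal weights vary. The proof reduces $\kappa_K$ exactly to a one-dimensional quantization problem (Lemma~\ref{lem:variational}).

\subsection{Welfare Decomposition}

At $\hat\alpha=0$, the correlation-neglect cost of \citet{kong2026} is $\mathrm{CNC}=\mathcal A_\BR-\mathcal A_\all$. Our benchmarks divide it into
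\[
\mathrm{CNC}=
\underbrace{\mathcal A_\panel-\mathcal A_\all}_{\text{withholding}}
+\underbrace{\mathcal A_\trust-\mathcal A_\panel}_{\text{reweighting}}
+\underbrace{\mathcal A_\BR-\mathcal A_\trust}_{\text{subtraction}} .
\]
The last term is the gain from negative weights, which use one report to cancel evidence repeated in others.

\begin{proposition}[Sizes of the three terms]
\label{prop:welfare}
With $m$ assistants,
\[
r_\all\ge\frac{2\sqrt{m+1}}{m+2}\,r_\panel,\qquad
r_\trust\ge\frac{2\sqrt m}{m+1}\,r_\BR ,
\]
and each bound is attained for every $m\ge1$. Over all deployments, the withholding and subtraction terms each have supremum $1/2$. The reweighting term has supremum $\max_{r>0}\,[\Phi(r)-\Phi(4r/5)]\approx0.0538$.
\end{proposition}

There are two \textbf{design implications}. First, once the panel is well chosen, individual trust calibration can add at most 5.4 points of accuracy. Second, the ability of trust to compensate fully for correlation neglect is special to one assistant. The second bound equals $1$ at $m=1$, is below $1$ at $m=2$, and tends to zero. When the subtraction term is large, neither withholding nor trust can recover it, and the shared evidence has to be removed or explicitly cancelled.

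\section{Numerical Illustration}
\label{sec:numbers}

Table~\ref{tab:numbers} evaluates the guarantees for a deployment in which the best trust profile has accuracy $0.90$. The entries follow from the formulas above and use no data.

\begin{table}[h]
\centering
\caption{Worst-case guarantees when $\mathcal A_\trust=0.90$, rounded down. Except in the last row, the number of assistants is unrestricted.}
\label{tab:numbers}
\small
\begin{tabular}{lcc}
\toprule
Remedy & Fraction of $r_\trust$ & Accuracy \\
\midrule
None & $0$ & $0.500$ \\
Awareness $\hat\alpha=0.1$ & $0.480$ & $0.730$ \\
Best panel, arbitrary common trust & $0.624$ & $0.788$ \\
Awareness $\hat\alpha=4/9$ & $0.800$ & $0.847$ \\
Best panel, unit trust & $0.800$ & $0.847$ \\
Two trust levels & $0.916$ & $0.879$ \\
Best panel, unit trust, one assistant & $0.978$ & $0.895$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

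For a worker who neglects correlation, choosing which assistants she hears achieves four-fifths of the SNR of ideal trust, and this constant is both the exact worst case and the limit of efficient approximation. Partial awareness and coarse trust also give guarantees that do not weaken as assistants are added. The accuracy statements assume calibrated Gaussian reports, a symmetric prior, and a designer who knows the overlaps. Appendix~\ref{app:general} gives a version for squared loss without normality. We have not determined the best panel guarantee at each fixed $\hat\beta\ne1$, or the guarantee from combining withholding with partial awareness.

\begin{thebibliography}{99}
\small

\bibitem[Amin et~al.(2026)]{amin2026}
S.~Amin, A.~Bennouna, D.~Huttenlocher, D.~Kong, L.~Lyu, and A.~Ozdaglar. A Bayesian framework for human-AI collaboration: Complementarity and correlation neglect. arXiv:2602.14331, 2026.

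\bibitem[Arora et~al.(1998)]{arora1998}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3), 1998.

\bibitem[Barman et~al.(2021)]{barman2021}
S.~Barman, O.~Fawzi, and P.~Ferm\'e. Tight approximation guarantees for concave coverage problems. In \emph{STACS}, 2021. arXiv:2010.00970.

\bibitem[Bickel and Levina(2004)]{bickel2004}
P.~J. Bickel and E.~Levina. Some theory for Fisher's linear discriminant function, `naive Bayes', and some alternatives when there are many more variables than observations. \emph{Bernoulli}, 10(6), 2004.

\bibitem[Enke and Zimmermann(2019)]{enke2019}
B.~Enke and F.~Zimmermann. Correlation neglect in belief formation. \emph{Review of Economic Studies}, 86(1), 2019.

\bibitem[Fazli et~al.(2014)]{fazli2014}
M.~Fazli, A.~Ghazimatin, J.~Habibi, and H.~Haghshenas. Team selection for prediction tasks. arXiv:1406.0140, 2014.

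\bibitem[Feige(1998)]{feige1998}
U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.

\bibitem[Gradwohl(2026)]{gradwohl2026}
R.~Gradwohl. When more advice is worse. arXiv:2612.34306, 2026.

\bibitem[Gray and Neuhoff(1998)]{gray1998}
R.~M. Gray and D.~L. Neuhoff. Quantization. \emph{IEEE Transactions on Information Theory}, 44(6), 1998.

\bibitem[Jagannathan and Ma(2003)]{jagannathan2003}
R.~Jagannathan and T.~Ma. Risk reduction in large portfolios: Why imposing the wrong constraints helps. \emph{Journal of Finance}, 58(4), 2003.

\bibitem[Kong et~al.(2026)]{kong2026}
D.~Kong, L.~Lyu, S.~Amin, A.~Bennouna, D.~Huttenlocher, and A.~Ozdaglar. AI-assisted classification under correlation neglect and trust. arXiv:2611.05870, 2026.

\bibitem[Kozlov et~al.(1980)]{kozlov1980}
M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20(5), 1980.

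\bibitem[Langley and Sage(1994)]{langley1994}
P.~Langley and S.~Sage. Induction of selective Bayesian classifiers. In \emph{UAI}, 1994.

\bibitem[Mannes et~al.(2014)]{mannes2014}
A.~E. Mannes, J.~B. Soll, and R.~P. Larrick. The wisdom of select crowds. \emph{Journal of Personality and Social Psychology}, 107(2), 2014.

\bibitem[Neyman and Roughgarden(2022)]{neyman2022}
E.~Neyman and T.~Roughgarden. Are you smarter than a random expert? The robust aggregation of substitutable signals. In \emph{EC}, 2022. arXiv:2111.03153.

\bibitem[Raghavan and Thompson(1987)]{raghavan1987}
P.~Raghavan and C.~D. Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 7(4), 1987.

\bibitem[Raz(1998)]{raz1998}
R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3), 1998.

\bibitem[Satop\"a\"a et~al.(2016)]{satopaa2016}
V.~A. Satop\"a\"a, R.~Pemantle, and L.~H. Ungar. Modeling probability forecasts via information diversity. \emph{Journal of the American Statistical Association}, 111(516), 2016.

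\bibitem[Su et~al.(2026)]{su2026}
Y.~Su, S.~Ye, K.~Ren, Z.~Chen, Q.~Mao, B.~Li, D.~Zhou, and Y.~Liu. More models or more samples? Budget-aware selection for correlated LLM ensembles. arXiv:2612.47784, 2026.

\bibitem[Tsuchiya and Baba(2026)]{tsuchiya2026}
Y.~Tsuchiya and Y.~Baba. More isn't always better: Balancing decision accuracy and conformity pressures in multi-AI advice. arXiv:2603.22152, 2026.

\bibitem[Turkmen et~al.(2026)]{turkmen2026}
Y.~Turkmen, B.~Buyukates, and M.~Bastopcu. Don't always pick the highest-performing model: An information theoretic view of LLM ensemble selection. arXiv:2602.08003, 2026.

\end{thebibliography}

\newpage
\appendix

\section{Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:joint}]
Given $Y$, the reports are sums of independent Gaussians, so they are jointly Gaussian. Cue $k$ adds $(2Y-1)\theta_k$ to the mean of every source that holds it, and $2\theta_k$ to the covariance of every pair that holds it. The properties of $G$ follow from its definition and from $w^\top Gw=\sum_k\theta_kf_k(w)^2$.
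\end{proof}

\section{Proofs for Section~\ref{sec:analysis}}

Theorems~\ref{thm:hard} and~\ref{thm:levels} are proved in Appendices~\ref{app:hard} and~\ref{app:levels}.

\begin{proof}[Proof of Lemma~\ref{lem:F}]
If $w^\top Gw>0$ and $\tau^\top w\ge0$, the maximum of $2c\,\tau^\top w-c^2w^\top Gw$ over $c\ge0$ is $(\tau^\top w)^2/w^\top Gw$. If $w^\top Gw=0$, then every $f_k(w)$ vanishes and both sides are zero. The three formulas follow, since $F(w)<0$ when $\tau^\top w<0$.

The unconstrained maximum is attained because, by \eqref{eq:F}, it is a least-squares problem. On $w\ge0$ we have $F(w)\le\sum_i\tau_i\varphi(w_i)$, so that maximum is attained as well. By concavity, $w^*\ge0$ is optimal if and only if
\begin{equation}
\label{eq:kkt}
(Gw^*)_i\ge\tau_i\ \text{ for all } i,\qquad\text{with equality when } w_i^*>0 .
\end{equation}
For $w^*_i>0$ this gives $\tau_iw^*_i\le(Gw^*)_i=\tau_i$, so $w_i^*\le1$. It also gives $w^{*\top}Gw^*=\tau^\top w^*$, so $F(w^*)=\tau^\top w^*$.
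\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:panel}]
\emph{Step 1: A multilinear objective.} For $p\in[0,1]^{m+1}$, let
\[
M(p):=\sum_i\tau_ip_i-\frac14\sum_{i\ne j}G_{ij}p_ip_j .
\]
Since $\varphi(2/5)=16/25$ and $(2/5)^2=4/25$, equation \eqref{eq:F} gives $F(\frac25\one_S)=\frac{16}{25}M(\one_S)$ for every $S$. Take $w^*$ from Lemma~\ref{lem:F} and set $p_i:=\varphi(w_i^*)\in[0,1]$. As $p_i\le2w_i^*$ and $G_{ij}\ge0$,
\[
M(p)\ \ge\ \sum_i\tau_i\varphi(w_i^*)-\sum_{i\ne j}G_{ij}w_i^*w_j^*\ =\ T_\trust .
\]

\emph{Step 2: Rounding.} The function $M$ is affine in each coordinate. Visit the coordinates in the order $0,1,\dots,m$, and move each fractional one to $0$ or $1$ without decreasing $M$. This produces a set $S$ within the support of $w^*$ with $M(\one_S)\ge T_\trust>0$. Hence $S$ is nonempty and
\begin{equation}
\label{eq:round}
2r(\one_S)^2\ \ge\ F(\tfrac25\one_S)\ \ge\ \tfrac{16}{25}\,T_\trust .
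\end{equation}
If $w^*_0>0$, the initial slope of $M$ in coordinate $0$ is
\[
\tau_0-\frac12\sum_{j\ne0}G_{0j}p_j\ \ge\ \tau_0-\sum_{j\ne0}G_{0j}w^*_j\ =\ \tau_0w_0^*\ >\ 0,
\]
so $0\in S$. Convex quadratic programs with rational data can be solved exactly in polynomial time~\citep{kozlov1980}, so the whole procedure is polynomial.

\emph{Step 3: Two elementary facts.} For $c\in[0,2]$, $n\ge1$, and real $y$, maximizing over $y$ gives
\begin{equation}
\label{eq:crowd}
\varphi(y)-\Bigl(1-\frac1n\Bigr)cy\ \le\ \Bigl(1-\frac c2+\frac c{2n}\Bigr)^2\ \le\ \Bigl(1-\frac c2\Bigr)^2+\frac2n .
\end{equation}
The last step holds because the two numbers being squared lie in $[0,1]$ and differ by at most $1/n$. Direct expansion gives
\begin{equation}
\label{eq:balance}
\frac25\,\varphi(c)+\frac35\Bigl(1-\frac c2\Bigr)^2=\frac{16}{25}-\frac14\Bigl(c-\frac25\Bigr)^2 .
\end{equation}

\emph{Step 4: Sharpness.} Let $n\ge2$. The worker holds one private cue of capability $2/5$. There are $n^2$ assistants. They share a cue of capability $3/(5n^2)$, and each has a private cue of capability $3(n-1)/(5n^2)$. Give $s$ assistants weight $c$ and the others weight zero. With $y=cs/n$, the assistants' cues contribute
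\[
\frac{3}{5n^2}\bigl[\varphi(cs)+s(n-1)\varphi(c)\bigr]
=\frac35\Bigl[\varphi(y)-\Bigl(1-\frac1n\Bigr)cy\Bigr]
\]
to $F$. Taking $s=n^2$, $c=1/n$, and $w_0=1$ shows that $T_\trust\ge1-1/n$.

Now consider $F(c\one_S)$ for any panel. If $c\ge2$, every cue has weight zero or at least $2$, so $F\le0$. If $c\in[0,2]$, the worker's cue contributes at most $\frac25\varphi(c)$, whether or not $0\in S$. Then \eqref{eq:crowd} and \eqref{eq:balance} give $F\le\frac{16}{25}+\frac2n$. Thus $T_\panel\le\frac{16}{25}+\frac2n$, and letting $n\to\infty$ proves sharpness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
The benchmarks treat the two sources symmetrically, and their ratios are unchanged by a common scaling of capabilities. So let the capabilities be $1$ and $t\ge1$, with shared capability $g\in[0,1]$. If $t=1$, symmetry and concavity of $F$ make equal weights optimal, and $T_\panel=T_\BR$. If $t>1$, then
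\[
T_\BR=\tau^\top G^{-1}\tau=\frac{t(1+t-2g)}{t-g^2},\qquad
T_\all=\frac{(1+t)^2}{1+t+2g},\qquad T_\panel=\max\{t,T_\all\}.
\]
The ratio $t/T_\BR$ is nondecreasing in $g$, because $\partial_gT_\BR=-2t(t-g)(1-g)/(t-g^2)^2\le0$. The ratio
\[
\frac{T_\all}{T_\BR}=\frac{(1+t)^2(t-g^2)}{t\,((1+t)^2-4g^2)}
\]
is nonincreasing in $g$, because $(1+t)^2\ge4t$. The two ratios agree at $g=(1+t)/(2t)$, so their maximum is smallest there. Its value is $1-\frac{t-1}{4t(t+1)}$. Finally,
\[
\frac{t(t+1)}{t-1}=(t-1)+3+\frac2{t-1}\ge3+2\sqrt2,
\]
with equality at $t=1+\sqrt2$. The minimum ratio is therefore $(1+2\sqrt2)/4$. It occurs at $g=1/\sqrt2$, where $\lambda=g/t=1-1/\sqrt2$ and $T_\all=t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:beta}]
Let primes denote benchmarks for the assistants alone. For $w\ge0$, equation \eqref{eq:F} gives $F(w)\le\tau_0+F(0,w_1,\dots,w_m)$. By the rounding argument for \eqref{eq:round},
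\[
T_\trust\ \le\ \tau_0+T'_\trust\ \le\ \tau_0+\tfrac{25}{16}T'_\panel\ \le\ \tfrac{41}{16}\max\{\tau_0,T'_\panel\}.
\]
The SNR of the worker alone, or of a panel of assistants alone, does not depend on $\hat\beta$. This proves the bound.

For sharpness, take the deployment of Step 4 above, multiply its capabilities by $25/41$, and regard all its sources as assistants. Add a worker with a private cue of capability $16/41$. Then $T_\trust\ge1-1/n$. In any scaled panel, the included assistants have some weight $c$ and the worker has weight $c/\hat\beta$ or $0$. If $c\ge2$, the assistants' cues contribute at most $0$, so $F\le\frac{16}{41}$. If $c\le2$, then $F\le\frac{16}{41}+\frac2n+\frac4{\hat\beta}$. Let $n$ and $\hat\beta$ tend to infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aware}]
Write $\alpha=\hat\alpha$, $u=w^{\hat\alpha}$, and $\varrho=2\sqrt\alpha/(1+\sqrt\alpha)$.

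\emph{Step 1: The guarantee.} Let $x=\sqrt{u^\top Gu}$ and $y=\sqrt{u^\top Du}$. From $\tau=\alpha Gu+(1-\alpha)Du$ we get $\tau^\top u=\alpha x^2+(1-\alpha)y^2>0$. In particular $x>0$, since $x=0$ would make every $f_k(u)$, and hence $\tau^\top u$, vanish. For $w\ge0$ we have $w^\top Dw\le w^\top Gw$. By Cauchy--Schwarz,
\[
\tau^\top w=\alpha\,u^\top Gw+(1-\alpha)\,u^\top Dw\ \le\ \bigl(\alpha x+(1-\alpha)y\bigr)\sqrt{w^\top Gw}.
\]
Thus $\sqrt2\,r_\trust\le\alpha x+(1-\alpha)y$. Using $\alpha(1-\varrho)=(1-\alpha)\varrho^2/4$,
\begin{align*}
\sqrt2\,x\,\bigl(r(u)-\varrho\,r_\trust\bigr)
&\ge\alpha x^2+(1-\alpha)y^2-\varrho x\bigl(\alpha x+(1-\alpha)y\bigr)\\
&=(1-\alpha)\bigl(y-\varrho x/2\bigr)^2\ \ge\ 0 .
\end{align*}

\emph{Step 2: Sharpness against the unaided worker.} Put $\gamma=(1-\alpha)/\alpha$. The vector $v=\alpha u$ solves $(G+\gamma D)v=\tau$, so it is the unique maximizer of $F(v)-\gamma\,v^\top Dv$. It is therefore invariant under every symmetry of the deployment.

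Let $z=1-\sqrt\alpha$. Take $n$ cues of type A with capability $1/n$ each, $n^2$ cues of type B with capability $z/n$ each, and one common cue of capability $1/n$. The worker holds exactly the type A cues, so $\tau_0=1$. For each cue of type A or B, there are $n$ identical assistants who hold that cue and the common cue.

By symmetry, $v$ gives the worker some weight $h$, each type A assistant a weight $a/n$, and each type B assistant a weight $b/n$. The three kinds of cue then have weights $h+a$, $b$, and $na+n^2b$. Change coordinates from $(h,a,b)$ to $(h,t,s)$, where $t=h+a$ and $s=(na+n^2b)/\sqrt n$. Then $nb=h-t+s/\sqrt n$, and
\begin{align*}
\tau^\top v&=(1-z)t+zh+(1+z)s/\sqrt n,\\
v^\top Gv&=t^2+s^2+\frac zn\bigl(h-t+s/\sqrt n\bigr)^2,\\
v^\top Dv&=h^2+\frac2n(t-h)^2+\frac{1+z}{n^2}\bigl(h-t+s/\sqrt n\bigr)^2 .
\end{align*}
As $n\to\infty$, the coefficients of the objective converge to those of $2(1-z)t+2zh-t^2-s^2-\gamma h^2$. This quadratic is strictly concave, so the maximizers converge to $(h,t,s)=(z/\gamma,\,1-z,\,0)$. Therefore
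\[
\frac{r(u)}{r_H}=\frac{\tau^\top v}{\sqrt{v^\top Gv}}\ \longrightarrow\ \frac{(1-z)^2+z^2/\gamma}{1-z}
=\sqrt\alpha\Bigl(1+\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\Bigr)=\varrho .
\]
Since $r_H\le r_\trust$, the constant is sharp for both comparisons.

\emph{Step 3: No guarantee against the Bayes-rational worker.} Consider the following deployment, which we use again below:
\begin{equation}
\label{eq:sunflower}
\mathcal X_0=\{0\},\qquad\mathcal X_i=\{0,i\}\quad(1\le i\le m),\qquad\theta_0=\dots=\theta_m=1 .
\end{equation}
The weights $(1-m,1,\dots,1)$ give every cue weight $1$, so $T_\BR=m+1$. By symmetry, $v_0=h$ and $v_i=(t-h)/m$ for some $h,t$. Then
\[
\tau^\top v=2t-h,\qquad v^\top Gv=t^2+\frac{(t-h)^2}m,\qquad v^\top Dv=h^2+\frac{2(t-h)^2}m .
\]
As in Step 2, $(h,t)\to(-1/\gamma,2)$ as $m\to\infty$. So $r(u)$ stays bounded while $r_\BR\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:welfare}]
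\emph{Step 1: A coverage bound.} Let $\Theta(S)$ be the total capability of the cues held by members of $S$. If $|S|\le q$, each such cue is held by $d\in[1,q]$ members, and $|1-\frac{2d}{q+1}|\le\frac{q-1}{q+1}$. This gives a form of the Kantorovich inequality, which \citet{bickel2004} also use to analyze naive Bayes:
\begin{equation}
\label{eq:kant}
2r(\one_S)^2\ \ge\ F\Bigl(\frac2{q+1}\one_S\Bigr)\ \ge\ \frac{4q}{(q+1)^2}\,\Theta(S).
\end{equation}

\emph{Step 2: Withholding.} Since $\varphi\le1$, we have $T_\panel\le\Theta(\{0,\dots,m\})$. Applying \eqref{eq:kant} with $q=m+1$ proves the first bound. For equality, let every source hold a common cue of capability $1$, and give the worker one private cue of capability $m+1$. Then $T_\panel=\tau_0=m+2$ and $T_\all=4(m+1)/(m+2)$.

\emph{Step 3: Subtraction.} Let $w$ maximize $F$ over $\mathbb R^{m+1}$. If $w\ge0$, then $T_\trust=T_\BR$. Otherwise $S=\{i:w_i>0\}$ has at most $m$ members. A cue held by no member of $S$ has $f_k(w)\le0$ and contributes at most $0$ to $F(w)$. Hence $T_\BR\le\Theta(S)$, and \eqref{eq:kant} with $q=m$ proves the second bound. In the deployment \eqref{eq:sunflower}, the weights $w_0=0$ and $w_i=2/(m+1)$ satisfy \eqref{eq:kkt}. There $T_\trust=4m/(m+1)$ and $T_\BR=m+1$, which gives equality.

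\emph{Step 4: Accuracies.} Multiplying all capabilities by a constant multiplies all SNRs by its square root. So if the ratio of two consecutive benchmarks has infimum $\varrho$, their accuracy gap has supremum $\sup_{r>0}[\Phi(r)-\Phi(\varrho r)]$. For withholding and subtraction, $\varrho=0$ and the supremum is $1/2$. For reweighting, $\varrho=4/5$ by Theorem~\ref{thm:panel}, and the maximum occurs at $r^2=\frac{50}{9}\ln\frac54$.
\end{proof}

\section{Hardness of choosing a panel}
\label{app:hard}

An instance of Label Cover consists of a bipartite graph $(V,U,E)$, alphabets $\Sigma$ for $V$ and $\Lambda$ for $U$, and a map $\sigma_{vu}:\Sigma\to\Lambda$ for each edge. A labeling satisfies the edge $(v,u)$ if $\sigma_{vu}$ sends the label of $v$ to the label of $u$. We use the following standard consequence of the PCP theorem and parallel repetition.

\begin{theorem}[\citealp{arora1998, raz1998}; see \citealp{feige1998}]
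\label{thm:lc}
For every $\delta>0$ there are finite alphabets $\Sigma,\Lambda$ such that, on biregular instances, it is NP-hard to distinguish whether some labeling satisfies every edge or every labeling satisfies at most a $\delta$ fraction of the edges.
\end{theorem}

The reduction uses Feige's partition system. Here there is no limit on panel size, and the objective is unaffected by scaling the weights. We add a worker with private evidence, which makes very large panels costly, and we bound $F(c\one_S)$ at all scales $c$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix an integer $n\ge\max\{2,2/\varepsilon\}$ and apply Theorem~\ref{thm:lc} with $\delta=1/(800n^5)$. Write $[n]=\{1,\dots,n\}$.

\emph{Step 1: Construction.} A \emph{star} is a tuple $(u,v_1,\dots,v_n)$ with $u\in U$ and each $v_j$ a neighbor of $u$. Repetitions are allowed. Create one cue for each star and each $x\in[n]^\Lambda$. These cues have equal capabilities that sum to $3/5$. Create one assistant for each $(v,a)\in V\times\Sigma$. It holds the cue $(u,v_1,\dots,v_n,x)$ if and only if
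\[
v_j=v\quad\text{and}\quad x_{\sigma_{vu}(a)}=j\qquad\text{for some } j\in[n].
\]
There is at most one such $j$. The worker holds a private cue of capability $2/5$. For fixed $\varepsilon$, the construction takes polynomial time.

Given a panel $S$, let $S_v=\{a:(v,a)\in S\}$. For a fixed star, let
\[
N_{jb}:=\bigl|\{a\in S_{v_j}:\sigma_{v_ju}(a)=b\}\bigr|\qquad(j\in[n],\ b\in\Lambda).
\]
The number of panel members who hold the cue indexed by this star and $x$ is
\begin{equation}
\label{eq:mult}
d(x)=\sum_{b\in\Lambda}N_{x_b,\,b}.
\end{equation}

\emph{Step 2: Completeness.} Suppose a labeling satisfies every edge. Let $S$ consist of the worker and, for each $v$, the assistant given by the label of $v$. In every star, $N_{jb}$ equals $1$ if $b$ is the label of $u$ and $0$ otherwise. So $d\equiv1$, and every cue is held exactly once.

\emph{Step 3: Few stars contain an agreement between short lists.} From now on, suppose that every labeling satisfies at most a $\delta$ fraction of the edges, and fix a panel $S$. For a star, put $t:=\frac1n\sum_j|S_{v_j}|$. Say that the star has an \emph{agreement} if, for some $b$, we have $N_{jb}>0$ for two distinct indices $j$. Call it \emph{bad} if it has an agreement and $t\le40$.

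Choose $u$ uniformly, and choose two neighbors $v,v'$ of $u$ independently and uniformly. Let $P$ be the probability that $|S_v|,|S_{v'}|\le40n$ and that $\sigma_{vu}(S_v)$ meets $\sigma_{v'u}(S_{v'})$. Consider the following random labeling. Each $v$ takes a uniform element of $S_v$. Each $u$ independently picks a uniform neighbor $v'$ and a fresh uniform element $a'\in S_{v'}$, and takes the label $\sigma_{v'u}(a')$. Empty lists give arbitrary labels. By regularity, the expected fraction of satisfied edges is at least $P/(40n)^2$, so $P\le1600n^2\delta$. In a bad star every list has size at most $40n$. A union bound over pairs of indices shows that the fraction of bad stars is at most $\binom n2P\le800n^4\delta=1/n$.

\emph{Step 4: The contribution of a star.} Let $c\in[1/20,2]$ and let $x$ be uniform, so that $\E d=t$. There are three cases. If the star is bad, we use $\E\varphi(cd)\le1$. If $t>40$, concavity gives $\E\varphi(cd)\le\varphi(ct)\le0$. In the remaining case the star has no agreement. The terms of \eqref{eq:mult} are independent, and for each $b$ at most one $N_{jb}$ is nonzero. Since the $N_{jb}$ are integers,
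\[
\Var d=\frac1n\Bigl(1-\frac1n\Bigr)\sum_{j,b}N_{jb}^2\ \ge\ \Bigl(1-\frac1n\Bigr)t .
\]
Applying \eqref{eq:crowd} with $y=ct$ gives
\[
\E\varphi(cd)=\varphi(ct)-c^2\Var d\ \le\ \Bigl(1-\frac c2\Bigr)^2+\frac2n .
\]
By Step 3, the average of $\E\varphi(cd)$ over all stars is at most $(1-c/2)^2+3/n$.

\emph{Step 5: All scales.} For $c\in[1/20,2]$, Step 4 and \eqref{eq:balance} give
\[
F(c\one_S)\le\frac25\varphi(c)+\frac35\Bigl[\Bigl(1-\frac c2\Bigr)^2+\frac3n\Bigr]\le\frac{16}{25}+\frac2n .
\]
For $c\le1/20$ we have $\varphi(c)\le1/10$, so $F(c\one_S)\le\frac25\cdot\frac1{10}+\frac35=\frac{16}{25}$. For $c\ge2$ we have $F(c\one_S)\le0$. Hence $T_\panel\le\frac{16}{25}+\varepsilon$.

The effective capability of a given panel is computable in polynomial time, and $(\frac45+\varepsilon)^2>\frac{16}{25}+\varepsilon$. So a $(\frac45+\varepsilon)$-approximation would distinguish the two cases.
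\end{proof}

\section{Coarse trust}
\label{app:levels}

A \emph{menu} is a finite set $L\subset[0,\infty)$ that contains $0$. For $w\in(0,1]$, define
\begin{equation}
\label{eq:e}
e_L(w):=\min_Z\Bigl\{\frac{(\E Z-w)^2}{w^2}+\frac{\Var Z}{w}\Bigr\},
\end{equation}
where $Z$ ranges over random variables with values in $L$. Taking $Z=0$ shows that $0\le e_L\le1$. Enlarging $L$ cannot increase $e_L$.

\begin{lemma}[Reduction to one dimension]
\label{lem:variational}
With $\mu$ ranging over probability measures on $(0,1]$,
\[
1-\kappa_K=\sup_\mu\ \inf_{|L|\le K+1}\int e_L\,d\mu .
\]
\end{lemma}

\begin{proof}
\emph{Upper bound.} Fix a deployment and a menu with $|L|\le K+1$. Take $w=w^*$ from Lemma~\ref{lem:F}, and discard the sources with $w_i=0$. Draw independent weights $Z_i$ that attain $e_L(w_i)$, and let $\xi_i=\E Z_i-w_i$. Since $Gw=\tau$ on the remaining sources,
\[
\E F(Z)=T_\trust-\xi^\top G\xi-\sum_i\tau_i\Var Z_i .
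\]
The inequality $\xi_i\xi_j\le\frac12w_iw_j(\xi_i^2/w_i^2+\xi_j^2/w_j^2)$ and $G_{ij}\ge0$ give
\[
\xi^\top G\xi\ \le\ \sum_i\frac{\xi_i^2}{w_i}(Gw)_i=\sum_i\frac{\tau_i\xi_i^2}{w_i}.
\]
Hence $T_K\ge T_\trust-\sum_i\tau_iw_i\,e_L(w_i)$. The masses $\tau_iw_i/T_\trust$ at the points $w_i$ form a probability measure $\mu$ that does not depend on $L$. So $1-T_K/T_\trust\le\inf_L\int e_L\,d\mu$.

\emph{Lower bound for finite support.} Let $n$ be large. For each atom $w$ of $\mu$, with mass $\mu_w$, create a group of $n$ sources of capability $\tau_w=\mu_w/(nw)$. Different groups use disjoint cues, and any one source serves as the worker. Put $\rho_w=(1/w-1)/(n-1)<1$. The group shares a cue of capability $\rho_w\tau_w$, omitted if $\rho_w=0$, and each member has a private cue of capability $(1-\rho_w)\tau_w$.

The group's block of $G$ has eigenvalue $\tau_w/w$ on constant vectors and $(1-\rho_w)\tau_w$ on their orthogonal complement. Its contribution to $F$ is therefore maximized by the constant weight $w$, with value $\mu_w$. In particular $T_\trust=1$. If the group instead uses weights from $L$ with empirical mean $\bar z$ and variance $s^2$, it loses
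\[
n\frac{\tau_w}w(\bar z-w)^2+n(1-\rho_w)\tau_ws^2
=\mu_w\Bigl[\frac{(\bar z-w)^2}{w^2}+(1-\rho_w)\frac{s^2}w\Bigr]
\ \ge\ (1-\rho_w)\,\mu_w\,e_L(w).
\]
Thus $1-\kappa_K\ge(1-\max_w\rho_w)\inf_L\int e_L\,d\mu$. Let $n\to\infty$.

\emph{General measures.} Since $e_L\le1$, a minimizer in \eqref{eq:e} has $0\le\E Z\le2$ and $\Var Z\le1$. For such $Z$, the expression in braces is Lipschitz in $w$ on $[\eta,1]$, with a constant depending only on $\eta>0$. The same is therefore true of every $e_L$. Choose $\eta$ so that $\mu((0,\eta))$ is small, and move all the mass to a fine grid in $[\eta,1]$. This changes $\int e_L\,d\mu$ by an arbitrarily small amount, uniformly in $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
\emph{Step 1: The loss within a cell.} Let $a<b$ be consecutive points of $L$, let $\Delta=b-a$, and let $w\in[a,b]\cap(0,1]$. If $\E Z\notin[a,b]$, replacing $Z$ by the endpoint nearer to $\E Z$ does not increase either term in \eqref{eq:e}. If $\E Z\in[a,b]$, then $(Z-a)(Z-b)\ge0$ implies $\Var Z\ge(\E Z-a)(b-\E Z)$, with equality when $Z\in\{a,b\}$. Therefore
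\begin{equation}
\label{eq:cell}
e_L(w)=\frac{\Delta^2}{w}\,\psi_w\Bigl(\frac{w-a}\Delta\Bigr),\qquad
\psi_w(x):=\min_{p\in[0,1]}\Bigl\{\frac{(p-x)^2}w+p(1-p)\Bigr\}.
\end{equation}
The function being minimized is convex in $p$. With $y=|x-\frac12|$, its minimum is $\frac14-\frac{y^2}{1-w}$ if $y<\frac{1-w}2$, and $(\frac12-y)^2/w$ otherwise. Integrating,
\begin{equation}
\label{eq:avg}
\int_0^1\psi_w(x)\,dx=\frac{1-w}4-\frac{(1-w)^2}{12}+\frac{w^2}{12}=\frac{2-w}{12}.
\end{equation}
The choice $p=x$ also gives
\begin{equation}
\label{eq:sqrt}
e_L(w)\le\frac{(w-a)(b-w)}w\le\bigl(\sqrt b-\sqrt a\bigr)^2 .
\end{equation}

\emph{Step 2: The bound for every $K$.} Let $\delta=1/(K+\frac12)$ and $L=\{(j\delta)^2:0\le j\le K\}$. By \eqref{eq:sqrt}, $e_L\le\delta^2$ on $(0,K^2\delta^2]$. For larger $w\le1$, the constant $Z=K^2\delta^2$ gives $e_L(w)\le(1-K^2\delta^2)^2\le\delta^2$, because $1-K^2\delta^2=(K+\frac14)\delta^2\le\delta$. Lemma~\ref{lem:variational} gives $1-\kappa_K\le\delta^2$.

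\emph{Step 3: The asymptotic lower bound.} Define
\[
g(w):=\sqrt{\frac{2-w}w},\qquad Q(w):=\int_0^wg(s)\,ds\quad(0\le w\le2),\qquad I:=Q(1)=1+\frac\pi2 .
\]
The value of $I$ follows from the substitution $s=2\sin^2\vartheta$. The claimed limit is $I^2/12$.

Let $\mu$ have density $g/I$ on $(0,1]$. Given a menu with $K$ positive points or fewer, add the points $1/n,2/n,\dots,1$, where $n=\lceil\sqrt K\rceil$. The enlarged menu $L$ cuts $[0,1]$ into at most $K+n$ cells. The quantities $g(w)$, $1/w$, and $\psi_w(x)$ are nonincreasing in $w$. So on a cell $[a,b]$, equations \eqref{eq:cell} and \eqref{eq:avg} give
\[
\int_a^be_L(w)g(w)\,dw\ \ge\ \Delta^3g(b)\,\frac{2-b}{12b}=\frac{(\Delta\,g(b))^3}{12}.
\]
The sum of $\Delta\,g(b)$ over the cells is at least $I_n:=\frac1n\sum_{j=1}^ng(j/n)$, and $I_n\to I$. By convexity of the cube,
\[
\int e_L\,d\mu\ \ge\ \frac{I_n^3}{12\,I\,(K+n)^2}.
\]
The original menu has at least this loss. Lemma~\ref{lem:variational} gives $\liminf_K K^2(1-\kappa_K)\ge I^2/12$.

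\emph{Step 4: The asymptotic upper bound.} We construct a random menu whose expected loss is small at every $w$. Fix $\eta\in(0,1/4)$. For large $K$, let $n=\lceil2\sqrt\eta\,K\rceil$ and $\delta=I/(K-n-1)$. Let $\zeta$ be uniform on $[0,1]$. The menu consists of
\[
\eta\,(j/n)^2\quad(0\le j\le n)\qquad\text{and}\qquad Q^{-1}\bigl((j+\zeta)\delta\bigr)\quad(0\le j\le K-n-1).
\]
It has at most $K$ positive points, and it is well defined once $I+\delta<Q(2)$. For $w\le\eta$, inequality \eqref{eq:sqrt} gives $e_L(w)\le\eta/n^2\le1/(4K^2)$.

Once $\delta<Q(\eta)$, each $w\in[\eta,1]$ lies between two consecutive points of the second family, namely
\[
a=Q^{-1}\bigl(Q(w)-\delta X\bigr),\qquad b=Q^{-1}\bigl(Q(w)+\delta(1-X)\bigr),
\]
where $X$ is uniform on $[0,1]$. The function $g$ is continuous and positive on a neighborhood of $[\eta,1]$. So, uniformly in $w$ and $X$,
\[
b-a=(1+o(1))\frac{\delta}{g(w)},\qquad\frac{w-a}{b-a}=X+o(1).
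\]
Also, $\psi_w(x)$ is uniformly continuous on $[\eta,1]\times[0,1]$. Applying \eqref{eq:cell} to the submenu $\{0,a,b\}$ and then using \eqref{eq:avg} gives, uniformly on $[\eta,1]$,
\[
\E\,e_L(w)\ \le\ (1+o(1))\,\frac{\delta^2}{w\,g(w)^2}\cdot\frac{2-w}{12}=(1+o(1))\frac{\delta^2}{12}.
\]
For every $\mu$, the infimum in Lemma~\ref{lem:variational} is at most $\sup_w\E\,e_L(w)$. Hence
\[
\limsup_{K\to\infty}K^2(1-\kappa_K)\ \le\ \max\Bigl\{\frac14,\ \frac{I^2}{12(1-2\sqrt\eta)^2}\Bigr\}.
\]
Since $I^2/12>1/4$, letting $\eta\to0$ completes the proof.
\end{proof}

\section{Generalization beyond the cue pool}
\label{app:general}

The inequality $F(\frac25\one_S)\ge\frac{16}{25}\max_{w\ge0}F(w)$ in \eqref{eq:round} uses only that $G$ is positive semidefinite, has nonnegative entries, and has positive diagonal $\tau$. It therefore has a distribution-free consequence for forecast aggregation.

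\begin{proposition}[Calibrated forecasts under squared loss]
Let $W$ be square integrable with mean zero. Let $W_i=\E[W\mid\mathcal F_i]$ be finitely many nonconstant forecasts whose pairwise covariances are nonnegative. Then some subset $S$ satisfies
\[
\E W^2-\E\Bigl(W-\frac25\sum_{i\in S}W_i\Bigr)^2
\ \ge\ \frac{16}{25}\,\max_{w\ge0}\Bigl[\E W^2-\E\Bigl(W-\sum_iw_iW_i\Bigr)^2\Bigr].
\]
The constant $16/25$ is the largest possible, even if the coefficient $2/5$ may be replaced by one that depends on the forecasts' joint law with $W$.
\end{proposition}

\begin{proof}
Let $G_{ij}=\Cov(W_i,W_j)$. The tower property gives $\Cov(W,W_i)=G_{ii}=:\tau_i$. The expression in brackets is then $F(w)$, and Steps 1 and 2 of the proof of Theorem~\ref{thm:panel} apply. For sharpness, take the deployment in Step 4 of that proof. Let $\xi_k\sim\mathcal N(0,\theta_k)$ be independent, let $W=\sum_k\xi_k$, and let $\mathcal F_i$ be generated by $\{\xi_k:k\in\mathcal X_i\}$. This realizes the same matrix $G$. Step 4 bounds $F(c\one_S)$ for all $c\ge0$, and $F(c\one_S)\le0$ for $c<0$.
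\end{proof}

\end{document}
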